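# Recursive Minimization of the Focal-Entropy: How Many Symbols of a Long Tail Survive

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focal-loss is meant to protect rare outcomes, and it has been tried as a remedy for the collapse of models trained on their own samples. We determine its effect in the basic model of such training. Each generation draws $n$ samples from the current distribution and replaces it by the exact minimizer of the empirical focal-loss, with no fresh data. Suppose that the focus parameter $\gamma>0$ lies outside an explicit discrete set and that all initial probabilities are at most $n^{-1/4-\delta}$. We prove that, with probability tending to one, *exactly* $K_\gamma$ symbols survive, where $K_\gamma$ is an explicit integer that depends on $\gamma$ alone. The survivors are selected within $n^{1/2+\varepsilon}$ generations and stay nearly equiprobable for exponentially many generations. The standard choice $\gamma=2$ leaves four symbols, and $K_\gamma\sim\gamma/\log\log\gamma$ for large $\gamma$. The exponents $1/4$ and $1/2$ cannot be improved. We also show, for every $\gamma>0$, that $K_\gamma$ is the largest support size at which the over-suppression found by Shah, Cardone and Dytso cannot occur.

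## 1 Introduction

A model trained on the output of an earlier model inherits the biases of the loss function, and repetition compounds them. The log-loss has no such bias, since its empirical minimizer is the empirical distribution. The situation is different for the *focal-loss* (Lin et al., 2017),
$$\mathsf L_\gamma(p)=(1-p)^\gamma\log\frac1p,\qquad \gamma>0 .$$

**Definition 1 (Focal-entropy minimizer).** For a distribution $P$ on a countable set $\mathcal X$, let $\mathcal T(P)$ be the distribution $Q$ on $\mathcal X$ that minimizes the focal-entropy $\sum_iP(i)\,\mathsf L_\gamma(Q(i))$.

Shah, Cardone and Dytso (2026) showed that $\mathcal T$ moves mass toward mid-range probabilities. It takes this mass from the large probabilities and sometimes also from the smallest ones, an effect they call *over-suppression*. They asked what happens when $\mathcal T$ is applied repeatedly. We study this question when each generation sees only finitely many samples.

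**Definition 2 (Recursive training).** Let $Q_0$ be the data distribution. Given $Q_t$, let $\hat P_t$ be the empirical distribution of $n$ independent samples from $Q_t$, and set $Q_{t+1}=\mathcal T(\hat P_t)$.

Every uniform distribution is a fixed point of $\mathcal T$, and several support sizes are stable. One would therefore expect the number of symbols that remain to depend on the data and on chance. We show that, for long-tailed data, large $n$, and $\gamma$ outside a discrete set, it depends on neither.

### 1.1 Notation

Logarithms are natural, and $\gamma>0$ is fixed and usually omitted. Constants $c,C>0$ may depend on fixed parameters, but not on $n$ or on the state of the chain. The notation $\tilde O(\cdot)$ also hides powers of $\log n$. An event holds *w.h.p.* if its probability tends to one as $n\to\infty$, uniformly over the initial states under consideration.

### 1.2 Literature Review

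Charoenphakdee et al. (2021) inverted $\mathcal T$ on finite alphabets. They introduced the function $\phi$ and the points $p^+$ and $b$ used below, as thresholds for over- and underconfidence. Shah et al. (2026) treated countable alphabets. They excluded over-suppression on two symbols, exhibited it on four, and conjectured its absence on three. The theorems of both works concern a single application of $\mathcal T$.

Model collapse was described by Shumailov et al. (2024). For the log-loss, Definition 2 is the neutral Wright–Fisher chain. Started uniformly on $n$ symbols, it keeps at least $n(1-e^{-1/t})$ of them in expectation at time $t$ (Suresh et al., 2024). It is a point mass w.h.p. after $2n\log n$ generations (Seddik et al., 2024). The focal-loss was examined experimentally as a remedy by Zibakhsh Shabgahi et al. (2025) and Sumit et al. (2026). We know of no published theorem on the chain in Definition 2 for $\gamma>0$.

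Several of our tools come from elsewhere. The second-moment argument in Lemma 4 is the one Shimizu and Shiraga (2025) use to obtain the $\sqrt n$ time scale of 3-Majority dynamics, in which a single opinion survives. The Lyapunov function in Lemma 1 is the usual potential of replicator dynamics (Hofbauer and Sigmund, 1998). Long residence near a stable equilibrium, as in Lemma 3, is familiar for Wright–Fisher chains (see Roitershtein et al., 2019). The last step of Lemma 5 is related to the Gaussian anti-concentration bounds of Chernozhukov et al. (2015).

### 1.3 Paper Outline and Contributions

Section 2 defines an integer $K=K_\gamma$. Theorem 1 shows that over-suppression is possible on $N$ symbols if and only if $N>K$.

Section 3 contains the main result. For $\gamma$ outside a discrete set and for long-tailed data, Theorem 2 shows that w.h.p. the model is nearly uniform on exactly $K$ symbols from generation $n^{1/2+\varepsilon}$ to generation $e^{cn}$. Corollary 1 covers Zipf laws with exponent in $(0,1]$ on growing alphabets. Theorem 3 shows that the two time scales and the exponent in the tail assumption are sharp.

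Section 4 proves Theorem 2. Sampling noise separates the leading symbols of the tail, and they then grow to constant mass one at a time. Section 5 concludes, and the remaining proofs are in the appendix.

## 2 Focal-Loss: The Critical Support Size

### 2.1 Analytical Properties

Let $\phi(p)=-p\,\mathsf L_\gamma'(p)$, with $\phi(0)=1$ and $\phi(1)=0$, and put
$$\psi=\log\phi,\qquad s=\phi-1,\qquad f(p)=p/\phi(p).$$
We use the following facts from Shah et al. (2026, Propositions 1–2 and Theorem 1). The function $f$ is a bijection from $[0,1)$ to $[0,\infty)$ with $f'>0$ on $(0,1)$. If $P$ is not a point mass, then $Q=\mathcal T(P)$ is the unique distribution with $Q(i)=f^{-1}(P(i)/\alpha)$ for some $\alpha>0$. Equivalently,
$$Q(i)=\frac{P(i)\,\phi(Q(i))}{\alpha},\qquad \alpha=\sum_jP(j)\,\phi(Q(j)).\tag{1}$$
Thus $\mathcal T$ preserves the support and the ordering of the symbols. It fixes point masses.

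The next proposition (proof in Appendix A.1) collects what we need about $\phi$.

**Proposition 1.**

1. The function $\psi$ is strictly concave. It has a unique maximizer $p^+$ and a unique zero $b\in(0,1)$. They satisfy $0<p^+<b<1/2$ and $p^+<1/4$.
2. As $p\downarrow0$, we have $s(p)\sim\gamma p\log\frac1p$, $s'(p)\sim\gamma\log\frac1p$ and $s''(p)\sim-\gamma/p$.
3. If $0<a\le p^+\le a'$ and $\phi(a)=\phi(a')$, then $a+a'-aa'\le b$.
4. The integer
$$K=K_\gamma=\lfloor1/b\rfloor+1\tag{2}$$
satisfies $K\ge3$ and $(K+1)p^+<1$.

At most one symbol has $Q(i)>1/2$, so (1) gives $\alpha\ge\phi(1/2)(1-\max P)$. Hence
$$\mathcal T(P)(i)\le \frac{C\,P(i)}{1-\max P}.\tag{3}$$

We call $\gamma$ *critical* if $1/b$ is an integer. For non-critical $\gamma$ we have $(K-1)b<1<Kb$. The critical values form a discrete set (proof in Appendix A.2).

**Proposition 2.** For each integer $j\ge3$, exactly one $\gamma_j>0$ solves
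$$\Big(1-\frac1j\Big)^{\gamma}\Big(1+\frac{\gamma\log j}{j-1}\Big)=1 .$$
These are the critical values. We have $K=3$ on $(0,\gamma_3)$ and $K=j+1$ on $[\gamma_j,\gamma_{j+1})$. Moreover, $K_\gamma\sim\gamma/\log\log\gamma$ as $\gamma\to\infty$.

Numerically, $\gamma_3\approx1.43$, $\gamma_4\approx3.07$ and $\gamma_5\approx4.85$. Thus $K_1=3$ and $K_2=4$.

### 2.2 The Exact Threshold for Over-Suppression

**Theorem 1.** Let $\gamma>0$ and $N\ge2$. The map $\mathcal T$ strictly increases the smallest positive probability of every non-uniform distribution with support size $N$ if and only if $N\le K$.

*Proof.* Write $p_1\ge\dots\ge p_N$ and $q_1\ge\dots\ge q_N$ for the masses of a non-uniform $P$ and of $\mathcal T(P)$.

Let $N\le K$ and suppose that $q_N\le p_N$, that is, $\phi(q_N)\le\alpha$. By (1), $\alpha$ is an average of the $\phi(q_i)$. If $q_N\ge p^+$, this average is smaller than $\phi(q_N)$. Hence $q_N<p^+$ and $1<\alpha<\phi(p^+)$. Let $a<p^+<a'$ be the solutions of $\phi=\alpha$, so that $q_N\le a$.

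Since $a'<b<1/2$, Proposition 1(3) gives $a'+a/2<b$. For $N\ge3$, it follows that
$$a+(N-1)a'<(N-1)b\le1 .$$
For $N=2$, we have $a+a'<2b<1$.

The inequality $e^x-1\ge x$ and the concavity of $\psi$ give
$$p_i-q_i=q_i\big(e^{\psi(a')-\psi(q_i)}-1\big)\ge|\psi'(a')|\,q_i(q_i-a')\ge|\psi'(a')|\,a'(q_i-a').$$
Summing over $i<N$ yields the contradiction
$$0\ge q_N-p_N\ge|\psi'(a')|\,a'\big(1-a-(N-1)a'\big)>0 .$$

Now let $N>K$, so that $\phi(1/(N-1))>1$. Take $q_N=u$ and $q_i=(1-u)/(N-1)$ for $i<N$, and let $p_i$ be proportional to $f(q_i)$. Then $\mathcal T(p)=q$. For small $u$ we have $\phi(u)<\phi(q_1)$. Hence $\phi(u)<\alpha$ and $q_N<p_N$. ∎

Since $K\ge3$, Theorem 1 contains Conjecture 1 of Shah et al. (2026).

**Remark 1.** By Theorem 1, fixed points of $\mathcal T$ on at most $K$ symbols are uniform. Shah et al. (2026, Corollary 1) state this for every support size, but the restriction is needed. Along the pairs in Proposition 1(3), the quantity $a+Ka'$ moves from $Kb>1$ to $(K+1)p^+<1$. Where it equals one, $(a',\dots,a',a)$ is a non-uniform fixed point on $K+1$ symbols.

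## 3 Recursive Training: The Number of Survivors

**Definition 3 (Long-tailed data).** A distribution is *$\delta$-long-tailed* at sample size $n$ if its alphabet splits into two parts:

- a possibly empty head of at most $K$ symbols, each of mass at least $\delta$;
- a tail of total mass at least $\delta$, in which every symbol has mass at most $n^{-1/4-\delta}$.

**Theorem 2.** Let $\gamma>0$ be non-critical and let $\delta,\varepsilon>0$. There is $c>0$ such that the following holds w.h.p. for every $\delta$-long-tailed $Q_0$. There is a set $W$ of exactly $K$ symbols with
$$\operatorname{supp}Q_t=W\quad\text{and}\quad\max_{i\in W}\Big|Q_t(i)-\frac1K\Big|\le\varepsilon\qquad\text{for all } n^{1/2+\varepsilon}\le t\le e^{cn}.\tag{4}$$

The proof is in Section 4.5, but the value of $K$ can be read from (1). A symbol of mass $q$ is reweighted by $\phi(q)$, while a fine tail is reweighted by $\phi(0)=1$. A symbol that emerges from the tail therefore grows until its mass is $b$. There is room for $K-1$ such symbols, and the $K$-th exhausts the tail. The difficulty is to show that the symbols emerge one at a time.

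Larger tail probabilities are allowed when the leading ones are already separated (proof in Appendix B.1).

**Corollary 1.** Let $\gamma>0$ be non-critical, $a\in(0,1]$ and $\varepsilon>0$. Let $Q_0(i)\propto i^{-a}$ on $\{1,\dots,N_n\}$, where $N_n\to\infty$ at any rate. Then (4) holds w.h.p. for some $c>0$ and some set $W$ of $K$ symbols.

The next result (proof in Appendix B.2) shows that Theorem 2 is sharp in three respects.

**Theorem 3.** Let $\gamma>0$ be non-critical and let $\varepsilon,\delta\in(0,1/4)$.

1. If $\max Q_0\le n^{-1/2}$, then w.h.p. $|\operatorname{supp}Q_t|\ge n^{1/2-\varepsilon}$ for all $t\le n^{1/2-\varepsilon}$.
2. If $Q_0$ is $\delta$-long-tailed, then w.h.p. $Q_t$ is a point mass at $t=(K+1)^n$.
3. Let $k$ be an integer with $K<k<1/p^+$, for example $k=K+1$. There is $Q_0$ with $\max Q_0=n^{-1/4+\delta}$ for which (4) holds w.h.p. with $k$ in place of $K$.

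**Remark 2.** Start from the uniform distribution on $n$ symbols. At generation $n^{0.51}$, the log-loss retains at least order $n^{0.49}$ symbols in expectation, while the focal-loss with $\gamma=2$ retains four w.h.p. At generation $n^2$, the log-loss retains one and the focal-loss still retains four. The focal-loss thus postpones total collapse exponentially, but it destroys the tail much sooner.

## 4 Properties of the Recursion

Throughout this section, $\gamma$ is non-critical. In the lemmas, the chain starts from a state with at most $n$ symbols, as is the case after one generation.

### 4.1 Head and Tail

Fix a *head* $W$ of $k<1/p^+$ symbols, and let $U=\mathcal X\setminus W$ be the *tail*. Define
$$m_t=Q_t(U),\qquad y_t=Q_t(\cdot\mid U),\qquad \hat y_t=\hat P_t(\cdot\mid U),\qquad z_t=(Q_t|_W,\,m_t).$$
Let $F_k$ be the map
$$F_k(x_1,\dots,x_k,m)=\big(f^{-1}(x_1/\alpha),\dots,f^{-1}(x_k/\alpha),\,m/\alpha\big),$$
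where $\alpha$ makes the coordinates sum to one. By convention, $F_k$ fixes the vertices of the simplex. With $Z_t=\sum_{j\in U}\hat y_t(j)\phi(Q_{t+1}(j))$, equation (1) becomes
$$y_{t+1}(i)=\frac{\hat y_t(i)\,\phi(Q_{t+1}(i))}{Z_t},\qquad z_{t+1}=F_k\big(\hat P_t|_W,\;Z_t\hat P_t(U)\big).\tag{5}$$
The relevant fixed points of $F_k$ are
$$e_k=(b,\dots,b,\,1-kb)\ \text{ for }k<K,\qquad e_k=(1/k,\dots,1/k,\,0)\ \text{ for }k\ge K .$$
The next lemma (proof in Appendix C.1) shows that they attract.

**Lemma 1.** Let $1\le k<1/p^+$.

1. As a map of the simplex, $F_k$ has a derivative of spectral radius less than one at $e_k$.
2. If $k\le K$, the iterates of $F_k$ converge to $e_k$ uniformly on compact subsets of the open simplex. If $k>K$, this holds on those compact subsets where $x_1=\dots=x_k$.

We can therefore fix $\rho<1$, suitable norms, and small closed balls $\mathcal B_k$ about $e_k$ in the simplex, on which $\|F_k(z)-e_k\|\le\rho\|z-e_k\|$. For $k<K$, we take $\mathcal B_k$ inside the open simplex. For $k=0$, we have $z_t=1$ and $\mathcal B_0=\{1\}$.

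### 4.2 Sampling Noise

The noise has a Gaussian description (proof in Appendix C.2).

**Lemma 2.** The chain can be coupled with independent standard normal variables $\xi_{t,i}$, where $\xi_{t,\cdot}$ is independent of the past at time $t$, so that the following holds. If $m_t\ge c$, then outside an event of conditional probability $n^{-\omega(1)}$, for all $i\in U$,
$$\hat y_t(i)=y_t(i)+\nu_t(i)+O\Big(\frac{\log^2n}{n}\Big),\qquad \nu_t(i)=\sqrt{\frac{y_t(i)}{nm_t}}\Big(\xi_{t,i}-\sqrt{y_t(i)}\,\chi_t\Big),\tag{6}$$
where $\chi_t=\sum_{j\in U}\sqrt{y_t(j)}\,\xi_{t,j}$.

Given the past, $\nu_t(i)$ is a centered Gaussian with variance at most $y_t(i)/(nm_t)$. The case $W=\emptyset$ describes $\hat P_t$ itself.

Call a generation *typical* if (6) holds, with $|\xi_{t,i}|,|\chi_t|\le\log n$, for $W=\emptyset$ and for the boundedly many heads in use. W.h.p. the first $n$ generations are all typical. We also use the following consequence of the exponential martingale inequality, stopping each sum when an assumed bound first fails.

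**(G)** If increments are conditionally centered Gaussians whose conditional variances sum to at most $V$, then all partial sums are at most $\sqrt V\log n$ in absolute value, with probability $1-n^{-\omega(1)}$.

In a typical generation with $\max Q_t\le1-c$, equations (3) and (6) give
$$Q_{t+1}(i)\le CQ_t(i)+\tilde O(1/n).\tag{7}$$
Let $M_t=\max_{i\in U}Q_t(i)$. If $M_t$ is small, then (7) gives $1\le Z_t\le1+Cs(M_t)+\tilde O(1/n)$. For $z_t$ in a compact subset of the open simplex, (5) then yields
$$\|z_{t+1}-F_k(z_t)\|\le Cs(M_t)+\tilde O(n^{-1/2}).\tag{8}$$
In particular, if $k<K$, $z_t\in\mathcal B_k$, and $M_t$ is below a small constant, then
$$z_{t+1}\in\mathcal B_k,\qquad\|z_{t+1}-e_k\|\le\rho\|z_t-e_k\|+Cs(M_t)+\tilde O(n^{-1/2}).\tag{9}$$

For $k\ge K$, the tail disappears instead (proof in Appendix C.3).

**Lemma 3.** Let $K\le k<1/p^+$ and let the radius of $\mathcal B_k$ be small enough. For every $\varepsilon>0$ there is $c>0$ with the following property. If $z_0\in\mathcal B_k$, then w.h.p. $\operatorname{supp}Q_t=W$ and $\max_{i\in W}|Q_t(i)-1/k|\le\varepsilon$ for all $\log^2n\le t\le e^{cn}$.

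### 4.3 Separation within the Tail

A fine tail coarsens on the time scale $\sqrt n$ (proof in Appendix C.4).

**Lemma 4.** Let $\varepsilon\in(0,1/8)$ and $\theta_*=n^{-1/2+\varepsilon}$, and suppose that $\max y_0\le\theta_*$. The following hold w.h.p.

1. We have $\max y_t\le2\theta_*$ for all $t\le n^{1/2-2\varepsilon}$, as long as the tail mass stays above a fixed $c>0$.
2. If $k<K$ and $z_0\in\mathcal B_k$, then $\max y_t$ reaches $\theta_*$ by time $n^{1/2+2\varepsilon}$. When it first does, $z_t\in\mathcal B_k$ and $\max y_t\le2\theta_*$.

Next, the noise opens gaps between the leading tail symbols, however many of them are initially tied (proof in Appendix C.5).

**Lemma 5.** Fix $\varepsilon,\delta>0$ and $0<\kappa\le\varepsilon/2$, and put $\eta=n^{-\kappa}$. Let $k<K$, $z_0\in\mathcal B_k$, and
$$\theta=\max y_0\in[n^{-1/2+\varepsilon},\,n^{-1/4-\delta}].$$
There is a time $T\le1/\theta$, determined by $Q_0$, at which the following hold w.h.p. Write $y^{(1)}\ge y^{(2)}\ge\cdots$ for the entries of $y_T$.

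1. We have $z_T\in\mathcal B_k$ and $\theta/2\le y^{(1)}=\tilde O(\theta)$.
2. For each $r\le K$ with $y^{(r)}\ge(1-\eta/3)y^{(1)}$, we have $y^{(r)}-y^{(r+1)}\ge n^{-1/2}\log^3n$.

### 4.4 One Symbol at a Time

**Definition 4 (Leader).** A symbol $i\in U$ *leads $U$ with margin* $R\in(0,1]$ if
$$y_0(j)\le\frac{y_0(i)}{1+R}\ \text{ for all }j\in U\setminus\{i\},\qquad\text{and}\qquad R\,y_0(i)\ge n^{-1/2}\log^3n .$$

Later noise cannot undo such a lead (proof in Appendix C.6). The next lemma does not require the head to be near equilibrium, so it also applies while other symbols are emerging.

**Lemma 6.** Fix $\kappa\in(0,1/2)$, a constant $\varepsilon_0>0$ small enough in terms of $\kappa$, and any $c>0$. Let $i$ lead $U$ with margin $R$, and put $\theta=y_0(i)$. Let $\tau$ be the first time at which $Q_t(i)\ge\varepsilon_0$ or $Q_t(U\setminus\{i\})<c$. Then w.h.p. $\tau\le\theta^{-1}\log^2n$, and
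$$y_t(j)\le C\,\theta^{1-\kappa}/R\qquad\text{for all }j\in U\setminus\{i\}\text{ and }t<\tau .$$

Successive leaders therefore join the head in order (proof in Appendix C.7).

**Lemma 7.** Fix $\kappa\in(0,1/2)$. Let $k<K$, $z_0\in\mathcal B_k$ and $1\le\ell\le K-k$. For distinct $i_1,\dots,i_\ell\in U$, put
$$U_r=U\setminus\{i_1,\dots,i_{r-1}\},\qquad\theta_r=Q_0(i_r)/Q_0(U_r).$$
Suppose that each $i_r$ leads $U_r$ with margin $R_r$ and that $\theta_r^{1-\kappa}/R_r\to0$. Then w.h.p., at a stopping time of order $\tilde O(\sqrt n)$, the head $W\cup\{i_1,\dots,i_\ell\}$ satisfies
$$z_t\in\mathcal B_{k+\ell},\qquad\max y_t=O(\theta_\ell^{1-\kappa}/R_\ell).$$

### 4.5 Proof of Theorem 2

We may assume that $\delta,\varepsilon<1/10$, and it suffices to prove (4) from time $n^{1/2+3\varepsilon}$. Put $\kappa=\min\{\varepsilon/2,\delta/(6K)\}$ and $\eta=n^{-\kappa}$. We apply the lemmas a bounded number of times, restarting the chain at stopping times.

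*Start.* Take the head in Definition 3, of size $k$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p.
$$\max_i|\hat P_0(i)-Q_0(i)|=\tilde O(n^{-1/2}).\tag{10}$$
By (3) and (5), the tail masses of $Q_1$ are $O(n^{-1/4-\delta})$, and $z_1=F_k(z_0)+o(1)$. By Lemma 1, (7) and (8), after a bounded number of generations we have $z_t\in\mathcal B_k$ and $\max y_t=O(n^{-1/4-\delta})$.

*One round.* Suppose that $k<K$, $z_t\in\mathcal B_k$ and $\max y_t\le n^{-1/4-\delta/2}$. If $\max y_t<\theta_*$, wait as in Lemma 4(2). Let $\theta$ be the resulting value of $\max y_t$, and apply Lemma 5 with $\delta/2$ in place of $\delta$.

Let $i_r$ be the tail symbol of rank $r$, and let $R_r=1-y^{(r+1)}/y^{(r)}$. Let $\ell$ be the first $r<K-k$ with $R_r\ge\eta/(3K)$. If there is none, let $\ell=K-k$.

For $r\le\ell$ we have $y^{(r)}\ge(1-\eta/3)y^{(1)}$. By Lemma 5(2), $i_r$ leads $U_r$ with margin $R_r$. Since $y^{(r)}\le\theta_r=\tilde O(\theta)$,
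$$\theta_r^{1-\kappa}/R_r=\tilde O\big(\theta^{2-\kappa}\sqrt n\big)\to0 .$$
Lemma 7 therefore enlarges the head to $k+\ell$ symbols, with $z_t\in\mathcal B_{k+\ell}$. If $k+\ell<K$, then $R_\ell\ge\eta/(3K)$, and the new tail satisfies
$$\max y_t=\tilde O(\theta^{1-\kappa}/\eta)\le\theta\,n^{2\kappa}.$$

*Iteration.* Each round enlarges the head, so there are at most $K$ rounds. Waiting ends with $\max y_t\le2\theta_*\le n^{-1/4-\delta}$. Every round thus starts with
$$\max y_t\le Cn^{-1/4-\delta+2K\kappa}\le n^{-1/4-\delta/2},$$
as required. Each round lasts $\tilde O(n^{1/2+2\varepsilon})$ generations. The last one ends in $\mathcal B_K$, and Lemma 3 gives (4). ∎

## 5 Conclusion

One integer governs both a single application of the focal-entropy minimizer and its repeated application to samples. It is the largest support size without over-suppression. For non-critical $\gamma$, long-tailed data and large $n$, it is also the number of symbols that recursive training keeps. In this setting, keeping $K$ symbols requires $\gamma$ of order $K\log\log K$, so the usual values of $\gamma$ cannot preserve a long tail.

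Our results assume exact minimization over all distributions and no fresh data. The critical values of $\gamma$ and restricted model classes are not treated here.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

We have $\phi(p)=(1-p)^\gamma(1+\gamma h(p))$, where
$$h(p)=\frac{p\log(1/p)}{1-p}=1-\sum_{j\ge1}\frac{(1-p)^j}{j(j+1)}.$$
Property 2 follows by differentiating the first expression.

The series shows that $h$ is increasing and concave, so $\psi$ is strictly concave. Also $\psi(0)=0$, $\psi'(0^+)=\infty$, and $\psi(1/2)=\log(1+\gamma\log2)-\gamma\log2<0$. Finally,
$$\psi'(p)\le\gamma h'(p)-\frac{\gamma}{1-p}=\gamma\,\frac{\log(1/p)-2(1-p)}{(1-p)^2},$$
which is negative at $p=1/4$. This proves Property 1.

For Property 3, substitute $p=1-e^{-v}$. By the series, $H(v)=1+\gamma h(1-e^{-v})$ satisfies $H'>0$, $H''<0$ and $H'''>0$. Hence
$$(\log H)'''=\frac{H'''}{H}-\frac{3H'H''}{H^2}+\frac{2H'^3}{H^3}>0 .$$
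So $\Psi(v)=\psi(1-e^{-v})=-\gamma v+\log H(v)$ has a convex derivative.

Let $v\le v'$ correspond to $a\le a'$. The mean of $\Psi'$ over $[v,v']$ is zero; if $v=v'$, we read this as $\Psi'(v)=0$. By convexity, the mean of $\Psi'$ over the larger concentric interval $[0,v+v']$ is nonnegative. Thus $\Psi(v+v')\ge0$, which means that $1-(1-a)(1-a')\le b$.

For Property 4, $b<1/2$ gives $K\ge3$. If $b>1/3$, then $K=3$ and $4p^+<1$. If $b\le1/3$, Property 3 with $a=a'=p^+$ gives
$$\frac1{p^+}\ge\frac1b+\frac{1-p^+}{b}>\frac1b+2\ge K+1 .\qquad∎$$

### A.2 Proof of Proposition 2

The logarithm of the left-hand side is $\psi(1/j)$. As a function of $\gamma$, it is strictly concave, vanishes at $0$, and tends to $-\infty$. Its slope at $0$ is $\frac{\log j}{j-1}-\log\frac j{j-1}$, which is positive for $j\ge3$. It therefore has one positive zero $\gamma_j$, and $b>1/j$ exactly when $\gamma<\gamma_j$. This gives the stated values of $K$.

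For fixed $x>0$ and $\gamma=xj\log\log j$, we have $\psi(1/j)=(1-x+o(1))\log\log j$. Hence $\gamma_j\sim j\log\log j$, and the asymptotics of $K_\gamma$ follow. ∎

## B Proofs for Section 3

### B.1 Proof of Corollary 1

If $Q_0(1)\le n^{-1/3}$, apply Theorem 2. Otherwise, the first $K+1$ masses are at least $cn^{-1/3}$, and they tend to zero. By (1), (3) and (10),
$$Q_1(i)=(1+o(1))\,Q_0(i)+\tilde O(n^{-1/2})$$
uniformly in $i$. At time $1$, each $r\le K$ therefore leads $\{r,r+1,\dots\}$ with a constant margin. Apply Lemma 7 with $k=0$ and $\ell=K$, and then Lemma 3. ∎

### B.2 Proof of Theorem 3

*Part 1.* By (3) and (10), $\max Q_1=\tilde O(n^{-1/2})$. Apply Lemma 4(1) with $W=\emptyset$ and with $\varepsilon/2$ in place of $\varepsilon$. It gives $\max Q_t\le2n^{-1/2+\varepsilon/2}$ for $t\le n^{1/2-\varepsilon}$, which implies the bound on the support.

*Part 2.* Once the support has at most $K$ symbols, each generation draws $n$ identical samples with probability at least $K^{-n}$. The claim follows from Theorem 2.

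*Part 3.* Give mass $\theta=n^{-1/4+\delta}$ to each of $k$ head symbols, and spread the rest evenly over $n-k$ tail symbols. Fix $0<\kappa<\min\{\delta,1/10\}$ and a small $\varepsilon_0<1/(2k)$. Let $\tau$ be the first time a head mass reaches $\varepsilon_0$, and let $T=\theta^{-1}\log^2n$.

Before $\min\{\tau,T\}$, we have $m_t\ge1/2$. Lemma 4(1) and (7) give $\log Z_t=\tilde O(n^{-1/2+\kappa})$. For $i\in W$, equation (1) reads
$$\frac{Q_{t+1}(i)}{m_{t+1}}=\frac{\hat P_t(i)}{\hat P_t(U)}\cdot\frac{\phi(Q_{t+1}(i))}{Z_t}.$$
As long as the head masses exceed $\theta/4$, (6) and (G) therefore give
$$\log\frac{Q_t(i)}{m_t}=\log\frac{\theta}{m_0}+\sum_{u=1}^t\psi(Q_u(i))+O(E),\qquad E=\tilde O(n^{-1/2+\kappa}/\theta)=o(1).\tag{11}$$
The summands are positive, so the head masses do stay above $\theta/4$. Each summand is then at least $c\theta$, which forces $\tau<T$.

Let $d_t$ be the largest log-ratio of two head masses, and let $\psi_t^*=\max_{i\in W}\psi(Q_t(i))$. Concavity gives $0\le\psi(q)-\psi(q')\le\psi(q)\log(q/q')$ for $q'\le q\le\varepsilon_0$. So (11) implies
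$$d_t\le CE+\sum_{u\le t}\psi_u^*d_u,\qquad\text{and hence}\qquad d_t\le CE\prod_{u\le t}(1-\psi_u^*)^{-1}.$$
Suppose that $d_u\le\kappa$ for all $u<t$. Then $\psi_u^*\le e^\kappa\psi(Q_u(i))$ for those $u$, and (11) gives $\sum_{u\le t}\psi_u^*\le e^\kappa\log(1/\theta)+C$. For small $\varepsilon_0$, we obtain
$$d_t\le CE\,\theta^{-1-3\kappa}=\tilde O(n^{2\kappa-2\delta})=o(1).$$
By induction, this holds for all $t<\tau$.

At time $\tau-1$, the head masses are thus equal up to $o(1)$. They are bounded below by (7), and the tail masses are $o(1)$. By Lemma 1(2), (7) and (8), the chain enters $\mathcal B_k$ in a bounded number of further generations. Lemma 3 completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 1

*Stability.* Let $x$ be the common head coordinate of $e_k$. Since $x>p^+$, the number $\lambda=1/(1-x\psi'(x))$ lies in $(0,1)$. Writing primes for images under $F_k$, we have at $e_k$
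$$d\log x_i'=\lambda\,(d\log x_i-d\log\alpha).$$
Perturbations with $dm=0$ are multiplied by $\lambda$. For $k<K$, the symmetric perturbation is multiplied by $\lambda/(\lambda kb+1-kb)<1$. For $k\ge K$, the remaining eigenvalue is $\partial m'/\partial m=1/\phi(1/k)<1$.

Given stability, pointwise convergence implies uniform convergence on compact sets. It remains to prove pointwise convergence.

*Convergence for $k\le K$.* The map $F_k$ is continuous on the closed simplex. At a vertex $x_i=1$, this holds for the following reason. If $x_i\to1$ while $x_i'\le1-c$, then $\alpha=x_i/f(x_i')$ is bounded below. All other coordinates of the image then tend to zero, a contradiction.

Let $\Lambda(z)=\sum_i\int_0^{x_i}\psi$. Total mass is conserved, so away from the vertices
$$\Lambda(z')-\Lambda(z)=\sum_i\int_{x_i}^{x_i'}\big(\psi(u)-\log\alpha\big)\,du-(m'-m)\log\alpha .$$
If $x_i<u<x_i'$, then $\alpha f(u)<x_i<u$, so $\phi(u)>\alpha$. The inequalities reverse if $x_i'<u<x_i$. Also $m'=m/\alpha$. Every coordinate that moves thus contributes a positive term. It follows that all limit points of an orbit are fixed points.

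A fixed point with $m>0$ has $\alpha=1$ and $x_i\in\{0,b\}$. A fixed point with $m=0$ is uniform on its support, by Theorem 1. There are finitely many fixed points, so every orbit converges. For an orbit in the open simplex, two kinds of limit are impossible:

- The limit is uniform on $j<K$ symbols and has $m=0$. Then $\alpha\to\phi(1/j)<1$, so $m$ eventually increases.
- The limit has $m>0$ and some $x_i=0$. Then $x_i/m$ is eventually multiplied at each step by $\phi(x_i')>1$.

Since $Kb>1$, the only remaining limit is $e_k$.

*Convergence for $k>K$.* On a symmetric orbit, $x/m$ is multiplied by $\phi(x')>1$, because $x'\le1/k<b$. So $x$ increases, this factor stays bounded away from one, and $m\to0$. ∎

### C.2 Proof of Lemma 2

We use the theorem of Komlós, Major and Tusnády (1975). The empirical distribution function $\mathbb F_n$ of $n$ independent uniform variables can be coupled with a Brownian bridge $B$ so that, for all $x>0$,
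$$\Pr\Big[\sup_u\big|n(\mathbb F_n(u)-u)-\sqrt nB(u)\big|>C\log n+x\Big]\le Ce^{-cx}.$$

Use an independent copy in each generation. Draw the samples by partitioning $[0,1]$ into intervals of lengths $Q_t(i)$. Let $\zeta$ be an independent standard normal, so that $B(u)+u\zeta$ is a Brownian motion. Write its increment over the $i$-th interval as $\sqrt{Q_t(i)}\,\xi_{t,i}$, using auxiliary normals when $Q_t(i)=0$. Then $\zeta=\sum_i\sqrt{Q_t(i)}\,\xi_{t,i}$, and with probability $1-n^{-\omega(1)}$,
$$\hat P_t(i)=Q_t(i)+\frac{\sqrt{Q_t(i)}\,\xi_{t,i}-Q_t(i)\zeta}{\sqrt n}+O\Big(\frac{\log^2n}n\Big).$$
Summing over the bounded set $W$ and subtracting from one gives
$$\hat P_t(U)=m_t+\frac{\sqrt{m_t}\,\chi_t-m_t\zeta}{\sqrt n}+O\Big(\frac{\log^2n}n\Big).$$
On the event that all these normal variables are at most $\log n$ in absolute value, dividing the two expansions gives (6). ∎

### C.3 Proof of Lemma 3

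Let $\hat z_t=(\hat P_t|_W,\hat P_t(U))$. As $\hat z_t\to e_k$, (3) gives $Z_t\to1$. Hence $(Z_t-1)\hat P_t(U)=o(\|\hat z_t-e_k\|)$, and $\alpha\to\phi(1/k)>1$. If $\mathcal B_k$ is small enough, there is thus $\rho'<1$ such that
$$\|z_{t+1}-e_k\|\le\rho'\|\hat z_t-e_k\|,\qquad m_{t+1}\le\rho'\hat P_t(U)$$
whenever $\hat z_t$ lies in the ball of twice the radius.

Fix a small $r>0$. By Hoeffding's inequality, there is $c>0$ such that w.h.p. $\|\hat z_t-z_t\|\le r$ for all $t\le e^{cn}$. On this event, $z_t$ stays in $\mathcal B_k$. After a bounded time, it also stays within $Cr$ of $e_k$.

Since $\mathbb E[\hat P_t(U)\mid Q_t]=m_t$, the expectation of $\hat P_t(U)$ on the event that no earlier deviation exceeded $r$ is at most $\rho'^{\,t}$. A nonzero value of $\hat P_t(U)$ is at least $1/n$. By Markov's inequality, the tail is extinct w.h.p. by time $\log^2n$. ∎

### C.4 Proof of Lemma 4

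*Part 1.* While $\max y_t\le2\theta_*$, equations (5)–(7) give $Z_t\ge1$ and
$$y_{t+1}(i)\le y_t(i)+\nu_t(i)+\tilde O(\theta_*^2).$$
By (G), the total increase up to time $t\le n^{1/2-2\varepsilon}$ is $\tilde O(\sqrt{t\theta_*/n}+t\theta_*^2)=o(\theta_*)$.

*Part 2.* Let $\tau$ be the first time at which $\max y_t\ge\theta_*$, or an atypical generation has just occurred, or $t=n$. If no generation before $\tau$ is atypical, then (5)–(7) and (9) give $z_\tau\in\mathcal B_k$ and $\max y_\tau\le2\theta_*$.

Let $t<\tau$. Given that $n'\ge1$ samples fall in $U$,
$$\mathbb E\|\hat y_t\|_2^2=\|y_t\|_2^2+\frac{1-\|y_t\|_2^2}{n'}\ge\|y_t\|_2^2+\frac1{2n}.$$
In a typical generation, $\phi_j=\phi(Q_{t+1}(j))$ is nondecreasing in $\hat y_t(j)$. Chebyshev's association inequality and Jensen's inequality give
$$\sum_j\hat y_t(j)^2\phi_j^2\ge\|\hat y_t\|_2^2\sum_j\hat y_t(j)\phi_j^2\ge\|\hat y_t\|_2^2\,Z_t^2 .$$
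That is, $\|y_{t+1}\|_2\ge\|\hat y_t\|_2$. So $\|y_t\|_2^2$ has drift at least $1/(3n)$ before $\tau$. Optional stopping gives $\mathbb E\tau\le3n(2\theta_*+n^{-\omega(1)})$, and Markov's inequality finishes the proof. ∎

### C.5 Proof of Lemma 5

*Step 1: a deterministic trajectory.* Put $\mu=1-kb$ and define
$$J(u)=u\,s(\mu u),\qquad\bar s(y)=\sum_jJ(y(j)),\qquad D_i(y)=J(y(i))-y(i)\,\bar s(y).$$
Let $\bar y_0=y_0$ and $\bar y_{t+1}=\bar y_t+D(\bar y_t)$. Put $\theta_t=\max\bar y_t$ and $\sigma_t=s(\mu\theta_t)$. Let $T$ be the first time with $\sum_{t<T}\sigma_t\ge18\log\log n$.

Near zero, $s$ is increasing and concave. Hence $\bar y_t$ remains a distribution with the same ordering, each ratio $\bar y_t(i)/\theta_t$ is nonincreasing, and $\theta_t\le\theta_{t+1}\le(1+\sigma_t)\theta_t$. For $t\le T$, it follows that
$$\theta\le\theta_t=\tilde O(\theta),\qquad c\,\theta_t\log n\le\sigma_t\le C\,\theta_t\log n,\qquad T\le1/\theta .$$

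Consider distributions $y$ on at most $n$ points with $\max y\le2\theta_t$. Their entropy is at most $\log n$, so
$$\sum_js(\mu y(j))=O(\log n).\tag{12}$$
Since $0\le J'(u)\le2s(\mu u)$, any two such distributions satisfy
$$|\bar s(y)-\bar s(y')|\le C\log n\,\|y-y'\|_\infty,\qquad\|D(y)-D(y')\|_\infty\le C\sigma_t\|y-y'\|_\infty.\tag{13}$$

*Step 2: the chain follows it.* Let $\Delta_t=y_t-\bar y_t$, and argue up to the first time at which $\|\Delta_t\|_\infty>\theta$. By (9), $z_t\in\mathcal B_k$ and $|m_t-\mu|=\tilde O(\theta+\rho^t)$.

Put $E_t=\theta(\theta+\rho^t)+\sqrt{\theta/n}$. Equations (5)–(7) give $y_{t+1}(i)-y_t(i)=\tilde O(E_t)$, and hence $Q_{t+1}(i)=\mu y_t(i)+\tilde O(E_t)$. Using $|s(u)-s(u')|\le s(|u-u'|)$ and (12), we get
$$s(Q_{t+1}(i))=s(\mu y_t(i))+\tilde O(E_t),\qquad Z_t=1+\bar s(y_t)+\tilde O(E_t).$$
Substituting into (5) gives
$$y_{t+1}(i)=y_t(i)+D_i(y_t)+\nu_t(i)+\tilde O(\theta E_t+1/n).\tag{14}$$
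By the assumed range of $\theta$, the error terms sum over $t<T$ to
$$\tilde O\Big(\theta^2+\sqrt{\theta/n}+\frac1{n\theta}\Big)=O(n^{-1/2-c}).$$
By (G), the partial sums of $\nu_t(i)$ are $\tilde O(n^{-1/2})$. Gronwall's inequality with (13) costs only a factor $\exp(C\sum_t\sigma_t)=\tilde O(1)$. So w.h.p. the stopping does not occur, and
$$\max_{t\le T}\|\Delta_t\|_\infty=\tilde O(n^{-1/2})=o(\eta\theta).\tag{15}$$
This proves Part 1.

*Step 3: the leading symbols receive independent noise.* Let $I=\{i:y_0(i)\ge(1-\eta)\theta\}$. The difference $\theta_t-\bar y_t(i)$ grows by a factor of at most $1+2\sigma_t$ per step. For $i\in I$, both $\bar y_t(i)$ and $y_t(i)$ therefore equal $\theta_t(1+\tilde O(\eta))$.

In this range $J''=O(\log n)$. By (13) and (15), for $i\in I$,
$$\Delta_t(i)+D_i(y_t)-D_i(\bar y_t)=a_t\Delta_t(i)-\theta_t\big(\bar s(y_t)-\bar s(\bar y_t)\big)+\tilde O(\eta\theta n^{-1/2}).$$
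Here $a_t=1+J'(\theta_t)-\bar s(\bar y_t)$ is deterministic and lies in $[1+\sigma_t/2,\,1+2\sigma_t]$. The middle term does not depend on $i$.

Moreover, $\nu_t(i)-\sqrt{\theta_t/(n\mu)}\,\xi_{t,i}$ is a conditionally centered Gaussian with variance $\tilde O((\eta^2+\theta+\rho^t)\theta/n)$. Put $A_t=\prod_{t<u<T}a_u=\tilde O(1)$. Solving the linear recursion given by (14), and using (G), we obtain for all $i\in I$
$$y_T(i)=\bar y_T(i)+\Gamma_i+\Xi+O(n^{-1/2-c}),\qquad\Gamma_i=\sum_{t<T}A_t\sqrt{\frac{\theta_t}{n\mu}}\,\xi_{t,i},\tag{16}$$
where the random variable $\Xi$ does not depend on $i$.

The $\Gamma_i$ are independent centered Gaussians with a common variance $v^2$. Consider the times $t$ with $\sum_{u\le t}\sigma_u\le1$. At these times $A_t\ge c\log^6n$, and the corresponding $\theta_t$ sum to at least $c/\log n$. Hence
$$v\ge c\,n^{-1/2}\log^{11/2}n .$$

*Step 4: gaps.* Let $X_i=\bar y_T(i)+\Gamma_i$ for $i\in I$, and fix $r\le K$ with $r<|I|$. Let $X_{-i}$ be the $r$-th largest of the $X_j$ with $j\ne i$. It is independent of $X_i$.

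The hazard rate of the standard normal at $x$ is at most $1+\max\{x,0\}$. With $w=\log^{-2}n$, this gives
$$\Pr[X_{-i}\le X_i\le X_{-i}+wv]\le2w\log n\,\Pr[X_i\ge X_{-i}]+n^{-\omega(1)}.$$
The last term covers the case $X_{-i}>\bar y_T(i)+v\log n$.

Almost surely, exactly $r$ indices satisfy $X_i\ge X_{-i}$. Summing over $i$ shows that the $r$-th and $(r+1)$-th largest $X_i$ are within $wv$ of each other with probability $O(1/\log n)$. Since $wv\ge cn^{-1/2}\log^{7/2}n$, equation (16) gives the required gaps within $I$.

Finally, (15) gives $y^{(1)}=(1+o(\eta))\theta_T$, while $y_T(j)\le(1-\eta+o(\eta))\theta_T$ for $j\notin I$. A symbol with $y_T(i)\ge(1-\eta/3)y^{(1)}$ therefore lies in $I$. It exceeds every symbol outside $I$ by at least $\eta\theta/2\ge n^{-1/2}\log^3n$. This proves Part 2. ∎

### C.6 Proof of Lemma 6

Put $T=\theta^{-1}\log^2n$ and $V=1/(n\theta R^2)$. By Definition 4, $TV\le\log^{-4}n$. We consider only steps that end before $\tau$ and no later than $T$.

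For $j\in U\setminus\{i\}$, define
$$R_t(j)=\frac{y_t(i)}{y_t(j)}-1,\qquad\hat R_t(j)=\frac{\hat y_t(i)}{\hat y_t(j)}-1,$$
with value $+\infty$ if $j$ is extinct. With $\psi_t=\psi(Q_{t+1}(i))$, also define
$$S_t=\sum_{u<t}\psi_u,\qquad G_t=\sum_{u<t}(\psi_u-\log Z_u),\qquad\beta_t=\min\big\{Re^{(1-\kappa)S_t},\,e^{(1-\kappa)G_t}\big\}.$$
Let $Y_t(j)=\log(\beta_t/R_t(j))$, so that $Y_0(j)\le0$. We show by induction that w.h.p.
$$Y_t(j)\le1\ \text{ for all }j,\qquad0\le G_t\le S_t,\qquad\tfrac12\theta e^{G_t}\le y_t(i)\le2\theta e^{G_t}.\tag{17}$$
These bounds imply $y_t(i)\ge\theta/2$ and $R\le\beta_t\le2y_t(i)/\theta$. Hence $y_t(i)/(1+\beta_t)\ge\theta/4$.

*Sampling.* Suppose first that $0<Y_t(j)\le1$. Then $y_t(j)\ge\theta/4$ and $y_t(i)-y_t(j)\ge Ry_t(i)/4$. Expand $\log(\hat y_t(i)-\hat y_t(j))-\log\hat y_t(j)$ using (6). This gives
$$\log\hat R_t(j)-\log R_t(j)=\omega_t(j)+O(V\log^2n),\tag{18}$$
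where $\omega_t(j)$ is a conditionally centered Gaussian with variance $O(V)$. The difference $\log\hat y_t(i)-\log y_t(i)$ has an expansion of the same form. By (G), the sum of such terms over any time interval is
$$O\big(\sqrt{TV}\log n+TV\log^2n\big)=o(1).$$

If instead $Y_t(j)\le0$, then $y_t(j)\le y_t(i)/(1+\beta_t)$. In this case (6) gives $1+\hat R_t(j)\ge(1+\beta_t)(1-o(R))$, and hence
$$\hat R_t(j)\ge(1-o(1))\beta_t.\tag{19}$$
In both cases, $\hat y_t(j)<\hat y_t(i)$.

*Minimization.* Since $\mathcal T$ preserves the ordering, $Q_{t+1}(j)\le Q_{t+1}(i)<\varepsilon_0$. Thus $0\le\log Z_t\le\psi_t$, which gives $0\le G_{t+1}\le S_{t+1}$ and $\beta_{t+1}\le\beta_te^{(1-\kappa)\psi_t}$. It also follows that $R_{t+1}(j)\ge\hat R_t(j)$.

Choose $\varepsilon_0$ so that $q\psi'(q)\ge(1-\kappa/2)\psi(q)$ on $(0,\varepsilon_0]$. By concavity,
$$\psi_t-\psi(Q_{t+1}(j))\ge(1-\kappa/2)\,\psi_t\,\frac{R_{t+1}(j)}{1+R_{t+1}(j)}.\tag{20}$$
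By (5), $1+R_{t+1}(j)$ equals $1+\hat R_t(j)$ times the exponential of the left-hand side. For small $\varepsilon_0$, we obtain
$$R_{t+1}(j)\ge\hat R_t(j)\big(1+(1-\kappa/2)\psi_t\big)\ge\hat R_t(j)\,e^{(1-\kappa)\psi_t}.$$
Therefore $Y_{t+1}(j)\le\log(\beta_t/\hat R_t(j))$.

*Closing the induction.* By (19), each excursion of $Y_t(j)$ above zero starts at height $o(1)$. By (18), it then rises by at most $o(1)$. Likewise, $\log y_t(i)=\log\theta+G_t+o(1)$. This proves (17).

Since $\beta_t\ge Re^{(1-\kappa)G_t}$ and $e^{G_t}\le2/\theta$, we conclude that
$$y_t(j)\le\frac{e\,y_t(i)}{\beta_t}\le\frac{C\theta e^{\kappa G_t}}{R}\le\frac{C\theta^{1-\kappa}}R .$$

*The time bound.* Before $\tau$, we have $Q_t(i)\ge c\theta/2$, so $\psi_t\ge c_1\theta$. As $R\ge n^{-1/2}$, after $O(\theta^{-1}\log n)$ steps we have $\beta_t\ge1$. From then on, $R_t(j)\ge1/e$ for all $j$, so the left-hand side of (20) is at least $\psi_t/8$. Since $1-\hat y_t(i)\ge c/2$,
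$$G_{t+1}-G_t\ge1-Z_te^{-\psi_t}\ge(1-\hat y_t(i))\big(1-e^{-\psi_t/8}\big)\ge c_2\theta .$$
But $G_t\le\log(2/\theta)$. Hence $\tau=O(\theta^{-1}\log n)<T$. ∎

### C.7 Proof of Lemma 7

Let $m_*$ be the smallest tail mass on $\mathcal B_0,\dots,\mathcal B_{K-1}$. Let $C_0\ge1$ be a constant for (7) on these balls. Choose $\varepsilon_0\le m_*/(4C_0)$ small enough for (9) and Lemma 6.

For $1\le j\le K$, let $\mathcal K_j$ be the set of points $(x_1,\dots,x_j,m)$ such that
$$(x_1,\dots,x_{j-1},\,x_j+m)\in\mathcal B_{j-1},\qquad\varepsilon_0\le x_j\le2C_0\varepsilon_0 .$$
This is a compact subset of the open simplex. By Lemma 1, there is $T_0$ such that $F_j^{T_0}$ maps $\mathcal K_j$ into the ball about $e_j$ with half the radius of $\mathcal B_j$, for every $j$.

Choose $c\in(0,m_*/4]$ so that the last coordinate of all these orbits is at least $2c$ up to time $T_0$. Apply Lemma 6 with this $c$ to every pair $(i_r,U_r)$, starting from time zero. Call the resulting stopping times $\tau_r$. We work on the event that all $\ell$ conclusions hold and the generations are typical.

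Put $t_0=0$ and $t_r=\tau_r+T_0$. We claim that at time $t_{r-1}$ the head $W\cup\{i_1,\dots,i_{r-1}\}$ has $z_t\in\mathcal B_{k+r-1}$, and that none of $\tau_r,\dots,\tau_\ell$ has occurred. This is true for $r=1$. Assume it for some $r\le\ell$.

Before $\tau_r$, all masses in $U_r$ are below $\varepsilon_0$. By (9), $z_t$ stays in $\mathcal B_{k+r-1}$ from $t_{r-1}$ through $\tau_r$. By (7), $Q_t(i_r)\le2C_0\varepsilon_0$ during this period, so
$$Q_t(U_{r+1})\ge m_*/2\ge2c .$$
Thus $\tau_r$ occurs because $Q_t(i_r)\ge\varepsilon_0$. At that time, the vector of the head enlarged by $i_r$ lies in $\mathcal K_{k+r}$.

By Lemma 6, the masses in $U_{r+1}$ are $O(\theta_r^{1-\kappa}/R_r)=o(1)$ before $\tau_r$. Apply (7) and (8) one step at a time up to $t_r$. These masses keep the same order, and the enlarged vector stays within $o(1)$ of its $F_{k+r}$-orbit. It therefore lies in $\mathcal B_{k+r}$ at time $t_r$.

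For $r'>r$, throughout $[t_{r-1},t_r]$ we have $Q_t(i_{r'})=o(1)$ and $Q_t(U_{r'+1})\ge2c-o(1)$. So $\tau_{r'}>t_r$, which completes the induction. The conclusion holds at time $t_\ell=\tilde O(\sqrt n)$. ∎
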